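# Learning Weighted Linear Grammars and Single Adjoining Tree Adjoining Grammars in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al Seesi, Rajasekaran and Ammar [1] introduced Linked Single Adjoining Tree Adjoining Grammars (LSA-TAG²) to model RNA pseudoknots, and gave a factorial-time algorithm that infers them from skeletons. A skeleton hides the order of the adjoining operations, just as a string hides the derivation of a linear context-free grammar. We show that this order need not be recovered. Every weighted linear grammar, over any field, can be learned in quasi-polynomial time from random examples and queries for the weight of a string. The guarantee is of the probably approximately correct type. It holds for every distribution on strings of bounded length, and the hypothesis is a system of linear equations rather than a grammar. The result covers all unambiguous linear context-free languages, with ordinary membership queries. It also covers all stochastic LSA-TAG²s, with queries for the probability of a skeleton.

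**Keywords:** Grammatical Inference, Linear Grammars, TAG, Weighted Grammars, Membership Queries.

## 1. Introduction

A grammatical inference algorithm sees what a grammar generates, but usually not how it was generated. We study this difficulty for grammars whose derivations do not branch. Tree Adjoining Grammars (TAGs) are due to Joshi, Levy and Takahashi [11], and Kobayashi and Yokomori [12] adapted them to RNA structures. Al Seesi *et al.* [1] singled out the subclass LSA-TAG², in which each elementary tree has one adjoining node. Their algorithm reads skeletons of derived trees and asks subset and equivalence queries. It follows every way of undoing the adjoining operations, and it may produce exponentially many candidate grammars. Read along its backbone, a skeleton is a string generated by a linear context-free grammar. The underlying problem is therefore to learn linear grammars from strings.

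Angluin [2] showed that deterministic automata can be learned from membership and equivalence queries. Weighted automata over a field can be learned from the corresponding queries [5], and they include unambiguous automata. Under cryptographic assumptions, general nondeterministic automata cannot be predicted in polynomial time, even with membership queries [3]. This makes unambiguous and weighted grammars the natural targets beyond regular languages.

The known algorithms for such targets either receive structural information or restrict the grammar. Sakakibara [14] and Fisman, Nitay and Ziv-Ukelson [7] query the shapes of derivation trees. Takada [15] treats even linear grammars, where the length of a string fixes that shape. De la Higuera and Oncina [10] treat deterministic linear grammars, and Yokomori [17] treats deterministic two-tape automata. Clark [6] learns probabilistic TAGs under structural conditions on the grammar. Bailly *et al.* [4] address general weighted grammars by completing a Hankel matrix of hidden derivations, using a convex relaxation of rank minimization. We know of no published subexponential, distribution-free algorithm for all unambiguous linear languages.

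In this paper we give a quasi-polynomial algorithm, in Valiant's model [16] with queries added.

**Main Theorem.** *Let f be the weight function of a weighted linear grammar over a field, in the normal form of section 2, with at most n non-terminals and at most n letters. Let 𝒟 be any distribution on strings of length at most m, where m ≥ 2. Given n, m, ε, δ, examples from 𝒟 and queries for values of f, the algorithm of section 4 outputs a hypothesis g. With probability at least 1 − δ, it satisfies Pr<sub>w∼𝒟</sub>[g(w) ≠ f(w)] ≤ ε. The algorithm uses*

$$(nm/\varepsilon\delta)^{O(\log^4 m)}$$

*examples, queries and field operations. The hypothesis is evaluated within the same bound, without queries.*

No derivation shapes, links or centre markers are supplied, and there is no condition on the weights.

The algorithm splices examples into contexts and tabulates f in these contexts. To predict the weight of a new string, it looks for a linear combination of examples that behaves as if it had the letters of that string. The main work is to prove that O(log² m) splices per context are enough. Linear dependence among residuals is the idea behind [5], and the final probability estimate is the leave-one-out argument of [9]. The new ingredients are Lemmas 5.2 to 5.5.

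Section 2 describes the grammars, and section 3 sets up notation. The algorithm is in section 4, its proof in section 5, and its cost in section 6. Section 7 lists what remains open.

## 2. Model Definition

Let K be a field and Σ an alphabet. A **weighted linear grammar** in normal form has rules X → aY, X → Ya and X → e, where e is the empty string. Each rule has a weight in K. The weight of a derivation is the product of its rule weights, and f(w) is the sum of the weights of all derivations of w. We call the first two kinds of rule **left steps** and **right steps**. A **value query** supplies w and returns f(w).

Longer rules X → uYv and X → u are brought to normal form by adding non-terminals. Rules X → Y, with weight matrix C, are removed by using I + C + C² + ⋯. Once useless non-terminals are deleted, this sum is finite for an unambiguous grammar and converges for a stochastic one. The number of non-terminals in the normal form is linear in the size of the original grammar. If the grammar is unambiguous and its rules have weight 1, then f is the characteristic function of its language, and value queries are membership queries.

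In an **LSA-TAG²** [1], an initial tree consists of a root, which is its adjoining node, and terminal leaves. An auxiliary tree has one adjoining node, and its internal nodes all lie on the backbone joining the root to the foot. The terminals of each elementary tree are linked. A **skeleton** is a derived tree with its non-terminal labels and its tag erased. We give a weight to each elementary tree and a stopping weight to each non-terminal. The weight of a skeleton is the total weight of its derivations.

**Observation 2.1:** *The weight function of an LSA-TAG² on skeletons, with or without links, is that of a weighted linear grammar of linear size.*

To see this, define the **layer** of a backbone node to be its terminal children to the left and to the right of the backbone. The lowest node has a special layer consisting of its leaves. A skeleton is the string of its layers, read downwards.

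Suppose an auxiliary tree has root label X and adjoining label Y. Let u list its layers above the adjoining node, and let v list its remaining layers above the foot. This tree acts as the rule X → uYv. An initial tree with layer c gives a start rule S₀ → Sc, and stopping gives rules Y → e.

To record links, mark the first and the last terminal-bearing layer of each elementary tree. The link classes do not cross along the backbone, so a stack recovers them from the marks. A string of layers that encodes no skeleton has weight 0.

## 3. Preliminaries

We write u<sub>≤i</sub> for the first i letters of u, u<sub>>i</sub> for the rest, and rev(u) for the reversal. Throughout, put

$$h=\lceil\log_2 m\rceil,\qquad D=n^2(m+1)^2,$$

$$\rho_0=3nD(12D^3)^h,\qquad \rho=n+(3D)^h m^{h^2}\rho_0 .$$

**Contexts.** A **context** of size (d, j) is a pair (p, x) of a **left word** p of length d and a **right word** x of length j. Both are read from the outside in. Its **residual** is the function y ↦ f(p y rev(x)). The total length ℓ will be fixed, so y ranges over Σ<sup>ℓ−d−j</sup>. Every function of contexts is extended linearly to formal linear combinations Δ of contexts. We write Δz for the result of appending z to every left word in Δ.

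Let L<sub>a</sub> and R<sub>a</sub> be the n × n weight matrices of the left and right steps that generate a. Let T(p, x) be the sum, over all interleavings of p with x, of the corresponding product of matrices, with L used for letters of p and R for letters of x. Let s(p, x) be the row of T(p, x) belonging to the start symbol. Sorting the interleavings by the place of the first letter z₁ of z gives

$$s(pz,x)=\sum_{k=0}^{|x|}s(p,x_{\le k})\,L_{z_1}\,T(z_{>1},x_{>k})\qquad(z\ne e).\tag{1}$$

For nonempty y, let t<sup>L</sup>(y) be the column vector giving, for each non-terminal, the weight of its derivations of y that begin with a left step. Define t<sup>R</sup>(y) likewise for right steps.

A derivation of p y rev(x) must eventually make more than |x| right steps or more than |p| left steps. Splitting at the first step at which this happens gives

$$f(p\,y\,\mathrm{rev}(x))=E(p,x)(y)+\sum_{k=0}^{|x|}s(p,x_{\le k})\,t^L(y\,\mathrm{rev}(x_{>k})),\tag{2}$$

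where

$$E(p,x)(y)=\sum_{i=0}^{|p|}s(p_{\le i},x)\,t^R(p_{>i}\,y).$$

From the definition of E and from (2), for nonempty y,

$$\begin{aligned}
E(pa,x)(y)-E(p,x)(ay)&=s(pa,x)\,t^R(y), & E(e,x)(y)&=s(e,x)\,t^R(y),\\
E(p,x)(yb)-E(p,xb)(y)&=s(p,xb)\,t^L(y), & f(py)-E(p,e)(y)&=s(p,e)\,t^L(y).
\end{aligned}\tag{3}$$

**Observation 3.1:** *Let u be a left word with |u| ≤ m, and let J be an interval of positions in a right word. There is a space Γ<sub>u</sub>(J) of functions of the letters in J, of dimension at most D, with the following property. If u′ is a factor of u, and x′ is a factor of the right word that covers J, then every entry of T(u′, x′) belongs to Γ<sub>u</sub>(J) once the letters outside J are fixed.*

Indeed, let Λ be the block upper triangular matrix whose block (i, k), for 0 ≤ i ≤ k ≤ |u|, is L<sub>u<sub>i+1</sub></sub>⋯L<sub>u<sub>k</sub></sub>. Put M(b) = Λ(I ⊗ R<sub>b</sub>), and extend M multiplicatively to words. Then T(u′, x′) is a block of M(x′)Λ. Take Γ<sub>u</sub>(J) to be the span of the entries of M, applied to the letters in J.

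**Splices.** Fix a family of strings of length ℓ. A left word is **spliced** from the family with at most k **breaks** if it can be cut into at most k + 1 pieces, each agreeing with some member of the family at the same positions. Right words are treated in the same way, with positions counted from the right.

The **halving tree** of an interval splits it at its midpoint, recursively, down to single positions. Its height is at most h.

**Outer rank.** A function of several variables **depends on a variable through** a space 𝒜 if it lies in 𝒜 whenever the other variables are fixed.

Every finite-dimensional space 𝒜 of functions on a set has an **interpolation operator**. This is a projection Πg = Σ<sub>z</sub> g(z)μ<sub>z</sub> onto 𝒜, where z ranges over dim 𝒜 **pivots** and μ<sub>z</sub> ∈ 𝒜. Linear operators on different variables commute. An operator on one variable preserves dependence on another variable through a given space.

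The **outer rank** of S(α, z, ω) is the least value of dim 𝒜 + dim ℬ such that S is the sum of a function that depends on α through 𝒜 and a function that depends on ω through ℬ. This is a restricted form of slice rank; see [13].

## 4. The Inference Algorithm

The algorithm has a splice phase and a query phase. The table they produce is then used in a predict phase. For a string v of length ℓ, let v[d, j] be what remains after deleting its first d and its last j letters.

### 4.1 The Splice Phase

> **Splice**
> - draw N = ⌈50nm³ρ²/(εδ)⌉ examples
> - let Σ′ be the set of letters that occur in them
> - for all ℓ ≤ m and d + j < ℓ, let C(ℓ, d, j) consist of all contexts of size (d, j) whose two words are each spliced, with at most (h + 1)² breaks, from the examples of length ℓ

Box 1 The Splice phase

### 4.2 The Query and Predict Phases

For a nonempty y, let first(y, a) and last(y, a) be y with its first letter, respectively its last letter, replaced by a.

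> **Query**
> - let M = m + 1 + (2|Σ′| + 1) · Σ<sub>ℓ,d,j</sub> |C(ℓ, d, j)|
> - draw a second sample of N′ = ⌈2M/(εδ)⌉ examples
> - for each of its strings v, query f(v)
> - for each such v and each context in C(|v|, d, j), query the residual of that context at v[d, j], and at first(v[d, j], a) and last(v[d, j], a) for every a ∈ Σ′

Box 2 The Query phase

> **Predict(w)**, where ℓ = |w|
> - if w has a letter outside Σ′, return 0
> - introduce an unknown λ<sub>v</sub> for each string v of length ℓ in the second sample
> - impose Σ λ<sub>v</sub> = 1
> - for all d + j < ℓ and the residual r of each context in C(ℓ, d, j), impose
>   - Σ λ<sub>v</sub> r(v[d, j]) = Σ λ<sub>v</sub> r(first(v[d, j], w<sub>d+1</sub>))
>   - Σ λ<sub>v</sub> r(v[d, j]) = Σ λ<sub>v</sub> r(last(v[d, j], w<sub>ℓ−j</sub>))
> - if there is no solution, return 0
> - otherwise return Σ λ<sub>v</sub> f(v) for any solution

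Box 3 The Predict function

All coefficients in Box 3 were obtained in Box 2, so prediction needs no queries.

## 5. Correctness Proof

The residuals of a linear grammar may span a space of exponential dimension, as they do for palindromes. By (3), however, the increments of the functions E lie in spaces of dimension at most n. The learner cannot query E. We will show that, up to a space of small dimension, E is a combination of residuals of spliced contexts.

Lemmas 5.1 and 5.2 are pure linear algebra. Lemma 5.3 applies them along the right word, and Lemma 5.4 applies Lemma 5.3 along the left word. Lemmas 5.5 and 5.6 turn the outcome into a correct prediction.

The first proof uses least minimizers of a submodular function on subspaces, a device familiar from noncommutative rank [8].

**Lemma 5.1**

*Let 𝒱 be a space of matrices with rows indexed by 𝓛, and let 𝒜₀ ⊆ K<sup>𝓛</sup>. Suppose both have dimension at most r. There are a set B ⊆ 𝓛 and a space 𝒜 ⊇ 𝒜₀, with dim 𝒜 ≤ |B| ≤ (D + 2)r, that have the following property. Suppose that a matrix in 𝒱, restricted to the rows B, is the sum of a matrix with columns in 𝒜|<sub>B</sub> and a matrix of rank at most D. Then all its columns lie in 𝒜.*

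**Proof:**

For a subspace W ⊆ 𝒱, let c(W) be the span of 𝒜₀ and all columns of matrices in W. Put

$$\gamma_B(W)=\dim\big(c(W)|_B\big)-(D+1)\dim W .$$

We have c(W + W′) = c(W) + c(W′) and c(W ∩ W′) ⊆ c(W) ∩ c(W′). Thus γ<sub>B</sub> is submodular, and its minimizers are closed under intersection. Let W<sub>B</sub> be the least minimizer.

Start with B empty. If a nonzero function in c(W<sub>B</sub>) vanishes on B, add to B a row at which it does not vanish. This raises γ<sub>B</sub> by one at every minimizer and lowers it nowhere, so the minimum rises. The minimum starts at no less than −(D + 1)r, and it never exceeds γ<sub>B</sub>(0) ≤ r. The process therefore stops within (D + 2)r steps.

Take 𝒜 = c(W<sub>B</sub>). Restriction to B is injective on 𝒜, so dim 𝒜 ≤ |B|. If a matrix as in the statement were outside W<sub>B</sub>, adding it to W<sub>B</sub> would change γ<sub>B</sub> by at most D − (D + 1) < 0. Hence it lies in W<sub>B</sub>. □

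The next lemma removes a middle cut. Its bound is linear in r, which allows it to be iterated h times.

**Lemma 5.2**

*Let S(α, z₁, z₂, ω) be a function on a product of four finite sets. Suppose it has the following three decompositions.*

*(i) S = M₀ + M₁ + M₂. Here M₀ depends on α through 𝒜₀, M₂ depends on ω through ℬ₀, and M₁ has rank r₁ between (α, z₁) and (z₂, ω). Moreover dim 𝒜₀ + r₁ + dim ℬ₀ ≤ r.*

*(ii) S = S₁ + S₂. For each fixed z₁, the function S₁ has rank at most D between α and (z₂, ω). For each fixed z₂, the function S₂ has rank at most D between (α, z₁) and ω.*

*(iii) S = X + Y. For i = 1, 2 and each fixed α, the function X depends on z<sub>i</sub> through a space G<sup>i</sup><sub>α</sub>. For i = 1, 2 and each fixed ω, the function Y depends on z<sub>i</sub> through a space H<sup>i</sup><sub>ω</sub>. All these spaces have dimension at most D.*

*Then S, with (z₁, z₂) as its middle variable, has outer rank at most 4D³r.*

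**Proof:**

Let 𝒱 be the span of the matrices M₁(·, ·, z₂, ω), and take B and 𝒜 from Lemma 5.1. Let Π interpolate onto ℬ₀ in the variable ω, with pivot set B′. Let Π₂ interpolate, in the variable z₂, onto

$$\sum_{\alpha\in B}G^2_\alpha+\sum_{\omega\in B'}H^2_\omega .$$

This space has dimension at most D(D + 3)r.

Put Q = (1 − Π₂)(1 − Π). Then QM₂ = 0. Also, QM₀ depends on α through 𝒜₀, and each matrix QM₁(·, ·, z₂, ω) lies in 𝒱.

By the choice of Π₂, we have (1 − Π₂)X = 0 for α ∈ B, and (1 − Π₂)ΠY = 0 everywhere. On the rows B, therefore,

$$QM_1=-QM_0+(1-\Pi_2)Y .$$

For fixed (z₂, ω), every row of the last term lies in H¹<sub>ω</sub>, so that term has rank at most D. By Lemma 5.1, QM₁ depends on α through 𝒜. Hence so does QS.

It follows that (1 − Π₂)S = QS + Π(1 − Π₂)S is the sum of a function that depends on α through 𝒜 and a function that depends on ω through ℬ₀.

The hypotheses are unchanged when the order of the four variables is reversed. So there are also a space ℬ ⊇ ℬ₀ of dimension at most (D + 2)r and an interpolation operator Π₁ in z₁ with at most D(D + 3)r pivots, such that (1 − Π₁)S splits in the same way with 𝒜₀ and ℬ. Now write

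$$S=(1-\Pi_2)S+\Pi_2(1-\Pi_1)S+\Pi_1\Pi_2S_1+\Pi_1\Pi_2S_2 .$$

The first two terms together have outer rank at most dim 𝒜 + dim ℬ. The third uses S₁ only at the pivots of Π₁. By (ii), it depends on α through a space of dimension at most D²(D + 3)r. The fourth depends on ω through a space with the same bound. The total is

$$2(D+2)r+2D^2(D+3)r\le 4D^3r,$$

since D ≥ 9. □

For the next two lemmas, fix a family 𝒯 of strings of length ℓ ≤ m, and fix j. Let 𝒳<sub>k</sub> be the set of right words of length j spliced from 𝒯 with at most k breaks.

Let η be a linear combination of right words. We call (p, η) **silent** if s(p<sub>≤i</sub>, η) = 0 for every i < |p|. For a combination Δ of contexts and a word z, put

$$\mathrm{out}(\Delta,z)=\big(s(\Delta z_{\le i})\big)_{0\le i<|z|}.$$

**Lemma 5.3**

*Let 𝒫 be a finite set of left words of a common length at most m, and let k ≥ 0. There is a linear map Δ ↦ Δ\* on K[𝒫 × 𝒳<sub>k</sub>], of rank at most m<sup>k</sup>ρ₀, with the following property. For every Δ and every nonempty z with |z| ≤ m,*

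$$\mathrm{out}(\Delta,z)=\mathrm{out}(\Delta^*,z)+\mathrm{out}(\Delta',z),$$

*where Δ′ is a sum of silent pairs (p, η) with p ∈ 𝒫 and η ∈ K[𝒳<sub>k+h</sub>]. The combination Δ′ may depend on z.*

**Proof:**

A **test** θ consists of a word z as above and column vectors c<sub>i</sub> for 0 ≤ i < |z|. Its value on a context is

$$\varphi(p,x,\theta)=\sum_i s(pz_{\le i},x)\,c_i .$$

Call θ **quiet** if it vanishes on all the silent pairs in the statement. For a quiet θ and any p ∈ 𝒫, linear duality gives column vectors γ<sub>i</sub>(p, θ) with

$$\varphi(p,x,\theta)=\sum_{i<|p|}s(p_{\le i},x)\,\gamma_i(p,\theta)\qquad\text{for all }x\in\mathcal X_{k+h}.\tag{4}$$

It suffices to show that the matrix φ, with rows 𝒫 × 𝒳<sub>k</sub> and the quiet tests as columns, has rank at most m<sup>k</sup>ρ₀. Indeed, let Δ\* express Δ in a basis of rows. Then every quiet test vanishes on Δ − Δ\*. For a fixed z, the quiet tests are exactly the linear forms that vanish on out(·, z) of all silent pairs. Hence out(Δ − Δ\*, z) lies in the span of those vectors.

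There are at most m<sup>k</sup> sets π of at most k break points. Fix one, and fix any finite set Θ of quiet tests. We will prove that the rank is at most ρ₀ on the rows whose breaks lie in π and the columns in Θ.

By (1), we can write φ = F₀ + ⋯ + F<sub>j</sub>, where F<sub>q</sub> = s(p, x<sub>≤q</sub>) β<sub>θ</sub>(x<sub>>q</sub>) and

$$\beta_\theta(y)=[y=e]\,c_0+\sum_{i\ge1}L_{z_1}T(z_2\cdots z_i,\,y)\,c_i .$$

Thus F<sub>q</sub> has rank at most n between (p, x<sub>≤q</sub>) and (x<sub>>q</sub>, θ). This settles the case j = 0, so assume j ≥ 1.

Let J = (q₀, q₁] be a node of the halving tree of (0, j]. Consider the right words whose breaks lie in π or at split points of proper ancestors of J. Breaks are allowed at both ends of J. Hence the triples (p, x, θ) form a product set with three coordinates:

- α, consisting of p and the letters before J;
- the letters in J;
- ω, consisting of the letters after J and θ.

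On this set define S<sub>J</sub> = Σ<sub>q₀<q<q₁</sub> F<sub>q</sub>. We claim that if J has height g, then S<sub>J</sub> has outer rank at most n(12D³)<sup>g</sup>.

*Base case:* At a leaf, S<sub>J</sub> = 0.

*Induction step:* Let J split at q into J₁ and J₂, and allow a break at q as well. This enlarges the domain to a product with coordinates (α, z₁, z₂, ω), where z<sub>i</sub> denotes the letters in J<sub>i</sub>. The enlarged set is the domain of both children. All its right words lie in 𝒳<sub>k+h</sub>, and on it

$$S_J=S_{J_1}+F_q+S_{J_2}.$$

We check the hypotheses of Lemma 5.2.

(i) By induction, this holds with r = 2n(12D³)<sup>g−1</sup> + n.

(ii) Take S₁ = S<sub>J₁</sub> + F<sub>q</sub> and S₂ = S<sub>J₂</sub>. Each is a sum of at most m terms, and each term has rank at most n once z₁, respectively z₂, is fixed.

(iii) Take X = φ − Σ<sub>q′≥q₁</sub> F<sub>q′</sub> and Y = −Σ<sub>q′≤q₀</sub> F<sub>q′</sub>. By (4) and Observation 3.1, X depends on z<sub>i</sub> through Γ<sub>p</sub>(J<sub>i</sub>). By the formula for β<sub>θ</sub>, Y depends on z<sub>i</sub> through Γ<sub>z</sub>(J<sub>i</sub>), where z is the word of θ.

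Lemma 5.2 bounds the outer rank by 4D³r ≤ n(12D³)<sup>g</sup>. Restricting to the original domain proves the claim.

At the root, φ = F₀ + S<sub>J</sub> + F<sub>j</sub>. Therefore φ(p, x, θ) has outer rank at most 3n(12D³)<sup>h</sup>. Let 𝒜 and ℬ be spaces that attain it, and let Π interpolate onto 𝒜 in the variable p. Then (1 − Π)φ depends on θ through ℬ.

The function Πφ uses only dim 𝒜 left words. By (4), each of them contributes at most nm ≤ D functions of θ. The rank is therefore at most D dim 𝒜 + dim ℬ ≤ ρ₀. □

For d + j < ℓ, let E<sub>d,j</sub>(w) denote E(p, x), where (p, x) is the context of size (d, j) cut from w. Let 𝒩<sub>d,j</sub>(𝒯) be the span of the residuals of contexts of this size that are spliced from 𝒯, with at most 2h breaks in the left word and at most h² breaks in the right word.

**Lemma 5.4 (Separation)**

*The functions E<sub>d,j</sub>(w), for w ∈ 𝒯, span at most ρ dimensions modulo 𝒩<sub>d,j</sub>(𝒯).*

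**Proof:**

To each context with a right word of length j, attach two formal vectors:

$$A(p,x)=\sum_{i<|p|}s(p_{\le i},x)\otimes p_{>i},\qquad B(p,x)=\big(s(p,x_{\le k})\big)_{0\le k\le j}\otimes x .$$

Here distinct words are linearly independent symbols. We have

$$A(\Delta z)=A(\Delta)z+O(\Delta,z),\qquad\text{where }O(\Delta,z)=\sum_{i<|z|}s(\Delta z_{\le i})\otimes z_{>i}.\tag{5}$$

For a fixed z, the vector O(Δ, z) is a linear function of out(Δ, z). A silent pair has A = 0. By (1), for fixed x and z, the vector B(pz, x) is a linear function of B(p, x). Hence

$$B(\Delta)=0\quad\text{implies}\quad B(\Delta z)=0\ \text{ and }\ A(\Delta z)=A(\Delta)z .\tag{6}$$

The case d = 0 follows from (3), so assume d ≥ 1. Take the halving tree of (0, d]. For a node I = (i₀, i₁] of depth g, define the following objects.

- 𝒵<sub>I</sub> is the set of factors of members of 𝒯 at the positions I.
- 𝒫<sub>I</sub> is a set of left words of length i₀. At the root it is {e}. For the children I₁, I₂ of I, put 𝒫<sub>I₁</sub> = 𝒫<sub>I</sub> and 𝒫<sub>I₂</sub> = 𝒫<sub>I</sub>𝒵<sub>I₁</sub>.
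- A **source** at I is a silent pair (p, η) with p ∈ 𝒫<sub>I</sub> and η ∈ K[𝒳<sub>gh</sub>].
- 𝒦<sub>I</sub> is the space of all A(Δ) with B(Δ) = 0. Here Δ ranges over combinations of contexts whose left words have length i₁ and at most 2h − g breaks, and whose right words lie in 𝒳<sub>h²</sub>.

We have 𝒦<sub>I₂</sub> ⊆ 𝒦<sub>I</sub>. By (6), we also have 𝒦<sub>I₁</sub>z₂ ⊆ 𝒦<sub>I</sub> for z₂ ∈ 𝒵<sub>I₂</sub>.

Silence imposes at most nm linear equations on η. Every source is therefore a sum of **small** sources, meaning those that use at most nm + 1 right words.

Let u(I) be the dimension, modulo 𝒦<sub>I</sub>, of the span of the vectors A(σz), where σ is a source at I and z ∈ 𝒵<sub>I</sub>. Let U<sub>I</sub> be a space of dimension u(I) such that these vectors lie in 𝒦<sub>I</sub> + U<sub>I</sub>. Put κ = m<sup>h²</sup>ρ₀.

*Base case:* At a leaf, A(σa) = s(σ) ⊗ a. Thus u(I) ≤ n² ≤ κ.

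*Induction step:* Let σ be a small source at I, and let z₁ ∈ 𝒵<sub>I₁</sub> and z₂ ∈ 𝒵<sub>I₂</sub>. Since σ is also a source at I₁, the vector A(σz₁) is congruent modulo 𝒦<sub>I₁</sub> to some a(σ, z₁) ∈ U<sub>I₁</sub>.

Apply Lemma 5.3 with 𝒫 = 𝒫<sub>I₂</sub> and k = gh. It gives

$$O(\sigma z_1,z_2)=O\big((\sigma z_1)^*,z_2\big)+O(\Delta',z_2),$$

where Δ′ is a sum of sources at I₂. The last term equals A(Δ′z₂), which lies in 𝒦<sub>I₂</sub> + U<sub>I₂</sub>. By (5),

$$A(\sigma z_1z_2)\equiv a(\sigma,z_1)\,z_2+O\big((\sigma z_1)^*,z_2\big)\pmod{\mathcal K_I+U_{I_2}}.\tag{7}$$

For each z₂, the right side is a linear function of the pair (a(σ, z₁), (σz₁)\*). These pairs span at most u(I₁) + κ dimensions. Choose a basis among them, coming from choices (σ′, z₁′). By (7), modulo 𝒦<sub>I</sub> + U<sub>I₂</sub>, every A(σz₁z₂) is a combination of the vectors A(σ′z₁′z₂).

Fix one basis choice and let z₂ vary. Because σ′ is small, the vectors B(σ′z₁′z₂) lie in a space of dimension at most (nm + 1)n(m + 1) ≤ D. The left words involved have at most g + 1 ≤ h breaks. So whenever a combination over z₂ has B = 0, its A lies in 𝒦<sub>I</sub>. The vectors A(σ′z₁′z₂) therefore span at most D dimensions modulo 𝒦<sub>I</sub>. We conclude that

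$$u(I)\le D\big(u(I_1)+\kappa\big)+u(I_2).$$

By induction on the height, u(root) ≤ (3D)<sup>h</sup>κ.

At the root, every pair (e, x) with x ∈ 𝒳₀ is a source. So A(p, x) ∈ 𝒦<sub>root</sub> + U<sub>root</sub> for the context (p, x) of each member of 𝒯.

Finally, let Ψ be the linear map that sends v ⊗ q to the function y ↦ v t<sup>R</sup>(qy). Then

$$E(p,x)=\Psi\big(A(p,x)\big)+s(p,x)\,t^R .$$

If B(Δ) = 0, then (2) shows that Ψ(A(Δ)) is the residual of Δ. Hence Ψ(𝒦<sub>root</sub>) ⊆ 𝒩<sub>d,j</sub>(𝒯). The required dimension is at most u(root) + n ≤ ρ. □

Let w have length ℓ ≥ 1. Put a<sub>d</sub> = w<sub>d</sub> and b<sub>j</sub> = w<sub>ℓ+1−j</sub>. A **flow** for w is a system of functions H<sub>d,j</sub>, V<sub>d,j</sub> on Σ<sup>ℓ−d−j</sup>, for d + j < ℓ, such that H<sub>0,0</sub> + V<sub>0,0</sub> = f and

$$H_{d,j}(y)+V_{d,j}(y)=H_{d-1,j}(a_dy)+V_{d,j-1}(yb_j)\qquad\big((d,j)\ne(0,0)\big).\tag{8}$$

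Terms with a negative index are omitted in (8). A family of strings **supports** the flow if every H<sub>d,j</sub> and V<sub>d,j</sub> is a combination of residuals of contexts spliced from that family, with at most (h + 1)² breaks in each word.

**Lemma 5.5**

*Every finite family 𝒮 of strings of length ℓ, with 1 ≤ ℓ ≤ m, has a subfamily of size at most 24nm²ρ² that supports a flow for each member of 𝒮.*

**Proof:**

Fix (d, j). Call a subfamily ℬ of size at most ρ + 1 **firm** if the functions E<sub>d,j</sub>(w), for w ∈ ℬ, are independent modulo 𝒩<sub>d,j</sub>(𝒯) for every 𝒯 with ℬ ⊆ 𝒯 ⊆ 𝒮 and |𝒯| ≤ ρ + 1. The empty family is firm. By Lemma 5.4, a firm family has at most ρ members.

Take a maximal firm ℬ, and let U<sub>d,j</sub> be the span of its functions. If w ∉ ℬ, then ℬ ∪ {w} has a dependence modulo some such 𝒩<sub>d,j</sub>(𝒯). Since ℬ is firm, that dependence involves w.

So for every w ∈ 𝒮 there are a subfamily 𝒯<sub>d,j</sub>(w), which contains w and has at most ρ + 1 members, and a function

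$$G_{d,j}\in\mathcal N_{d,j}\big(\mathcal T_{d,j}(w)\big)\quad\text{with}\quad G_{d,j}-E_{d,j}(w)\in U_{d,j}.$$

For w ∈ ℬ, take G<sub>d,j</sub> = 0. Now define

$$V_{d,j}(y)=G_{d,j}(y)-G_{d-1,j}(a_dy),\qquad H_{d,j}(y)=G_{d,j-1}(yb_j)-G_{d,j}(y).$$

When d = 0, read the term G<sub>d−1,j</sub>(a<sub>d</sub>y) as 0. When j = 0, read the term G<sub>d,j−1</sub>(yb<sub>j</sub>) as f(w<sub>≤d</sub>y).

These functions form a flow. For d, j > 0, the two occurrences of G<sub>d−1,j−1</sub>(a<sub>d</sub>yb<sub>j</sub>) on the right of (8) cancel, and the remaining terms match the left side. The boundary cases follow directly from the two conventions.

If each G is replaced by the corresponding E, then (3) shows that V<sub>d,j</sub> lies in the span of the coordinates of t<sup>R</sup>, and that H<sub>d,j</sub> lies in the span of the coordinates of t<sup>L</sup>. The differences G − E contribute U<sub>d,j</sub> and one image of a neighbouring space U for each letter. As w varies, the functions V<sub>d,j</sub> therefore span at most n + ρ + nρ ≤ 3nρ dimensions. So do the functions H<sub>d,j</sub>.

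For each of these at most 2m² spans, choose strings whose functions form a basis. Each basis function comes from at most two of the subfamilies 𝒯, with one further letter of w appended. Appending that letter adds at most one break. The union of these subfamilies supports all the flows. Its size is at most

$$2m^2\cdot3n\rho\cdot2(\rho+1)\le24nm^2\rho^2 .$$

□

**Lemma 5.6**

*Suppose that w uses only letters of Σ′, and that the first sample supports a flow for w. Then every solution of the system in Box 3 satisfies Σ λ<sub>v</sub> f(v) = f(w).*

**Proof:**

For k < ℓ put

$$I_k=\sum_{d+j=k}\ \sum_v\lambda_v\,(H_{d,j}+V_{d,j})(v[d,j]).$$

Then I₀ = Σ λ<sub>v</sub> f(v). By linearity, the equations of Box 3 hold for H<sub>d,j</sub> and V<sub>d,j</sub>. We may therefore replace the first letter of the argument of H<sub>d,j</sub> by a<sub>d+1</sub>, and the last letter of the argument of V<sub>d,j</sub> by b<sub>j+1</sub>.

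For k < ℓ − 1, these replacements and (8) give I<sub>k</sub> = I<sub>k+1</sub>. For k = ℓ − 1 the arguments are single letters. The replacements and Σ λ<sub>v</sub> = 1 then give

$$I_{\ell-1}=\sum_{d+j=\ell-1}(H_{d,j}+V_{d,j})(w[d,j]).$$

This value does not depend on the solution. The same calculation applies to the single string v = w with coefficient 1, which satisfies all the equations trivially. The common value is thus f(w). □

**Theorem 5.7**

*With probability at least 1 − δ over the two samples, Predict(w) = f(w) with probability at least 1 − ε over w ∼ 𝒟.*

**Proof:**

Consider the first sample together with an independent test string w. For each positive length, mark the subfamily given by Lemma 5.5. For each letter that occurs, also mark one string containing it. At most 25nm³ρ² of the N + 1 strings are marked. Each unmarked nonempty string satisfies the hypotheses of Lemma 5.6 with respect to the other N strings. By symmetry, w is nonempty and fails these hypotheses with probability at most

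$$25nm^3\rho^2/(N+1)\le\varepsilon\delta/2 .$$

Now condition on the first sample. To each string, attach the vector consisting of the constant 1 and the residual values listed for it in Box 2. Over all lengths, there are M coordinates in total. Among the second sample and w, at most M strings have a vector outside the span of the vectors of the other strings of their length. By symmetry, w is such a string with probability at most M/(N′ + 1) ≤ εδ/2.

Suppose that neither bad event occurs. The vector of w satisfies the equations of Box 3, because each replacement puts a letter of w in its own place. Expressing this vector through the second sample therefore solves the system. By Lemma 5.6, the prediction is correct. For the empty string this is immediate.

The expected error is thus at most εδ, and Markov's inequality finishes the proof. □

## 6. Time Complexity

**Splice Phase:** We have ρ = (nm)<sup>O(h²)</sup>, so N = (nm)<sup>O(h²)</sup>/(εδ). A spliced word is specified by O(h²) break points and O(h²) examples. There are (mN)<sup>O(h²)</sup> contexts.

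**Query Phase:** It follows that

$$M=(nm)^{O(h^4)}\,(1/\varepsilon\delta)^{O(h^2)}.$$

This phase makes at most MN′ = O(M²/(εδ)) queries.

**Predict Phase:** The system has at most M equations and N′ unknowns, and Gaussian elimination solves it. Over the rationals, the bit cost is polynomial in these numbers and in the length of the oracle's answers.

Together with Theorem 5.7, these bounds prove the Main Theorem. Taking K to be the two-element field gives the first corollary below, and Observation 2.1 gives the second.

**Corollary 6.1:** *Languages of unambiguous linear context-free grammars of size n, over at most n letters, can be learned to error ε with confidence 1 − δ from random examples and membership queries. This holds under every distribution on strings of length at most m, in time (nm/εδ)<sup>O(log⁴ m)</sup>.*

**Corollary 6.2:** *The same bound, counted in field operations, holds for weighted or stochastic LSA-TAG²s of size n, given queries for the weight of a skeleton. The skeletons may be linked or unlinked. The distribution may be any distribution on generated skeletons of height at most m. For an unweighted LSA-TAG² in which each skeleton has at most one derivation, membership queries on skeletons suffice.*

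## 7. Conclusion

We have shown that the hidden order of steps in a linear derivation does not prevent learning in quasi-polynomial time. For weighted LSA-TAG²s, the competing ways of decomposing a skeleton need not be enumerated. A table of values on spliced examples determines the weights of most new skeletons through linear equations.

The model differs from that of [1]. We use value queries and random examples instead of subset and equivalence queries, and we predict weights instead of identifying a grammar. The result does not cover TYPE5 trees or RNA sequences given without their skeletons. Nor does it cover ambiguous grammars for which only yes/no answers are available.

The following problems remain open.

- Reducing the running time to a polynomial, or showing that this is impossible under a cryptographic assumption.
- Obtaining exact identification from equivalence queries. Lemma 5.5 may explain an early example by means of later ones, so it gives no mistake bound.
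- Returning a weighted linear grammar as the hypothesis.

## References

[1] S. Al Seesi, S. Rajasekaran and R. Ammar, "Learning a Subclass of Tree Adjoining Grammars," Computer Science and Engineering Department, University of Connecticut.

[2] D. Angluin, "Learning Regular Sets from Queries and Counterexamples," *Information and Computation* 75: 87-106, 1987.

[3] D. Angluin and M. Kharitonov, "When Won't Membership Queries Help?," *Journal of Computer and System Sciences* 50: 336-355, 1995.

[4] R. Bailly, X. Carreras, F. M. Luque and A. Quattoni, "Unsupervised Spectral Learning of WCFG as Low-rank Matrix Completion," *Proceedings of EMNLP*, 2013.

[5] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio, "Learning Functions Represented as Multiplicity Automata," *Journal of the ACM* 47: 506-530, 2000.

[6] A. Clark, "Strong Learning of Probabilistic Tree Adjoining Grammars," *Proceedings of the Society for Computation in Linguistics*, 2021.

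[7] D. Fisman, D. Nitay and M. Ziv-Ukelson, "Learning of Structurally Unambiguous Probabilistic Grammars," *Logical Methods in Computer Science* 19(1), 2023.

[8] M. Hamada and H. Hirai, "Computing the nc-Rank via Discrete Convex Optimization on CAT(0) Spaces," *SIAM Journal on Applied Algebra and Geometry* 5, 2021.

[9] D. Haussler, N. Littlestone and M. K. Warmuth, "Predicting {0,1}-Functions on Randomly Drawn Points," *Information and Computation* 115: 248-292, 1994.

[10] C. de la Higuera and J. Oncina, "Inferring Deterministic Linear Languages," *Proceedings of COLT*, 2002.

[11] A. K. Joshi, L. Levy and M. Takahashi, "Tree Adjunct Grammars," *Journal of Computer and System Sciences* 10: 136-163, 1975.

[12] S. Kobayashi and T. Yokomori, "Modeling RNA Secondary Structures Using Tree Grammars," *Proceedings of Genome Informatics Workshop V*, 29-38, 1994.

[13] E. Naslund, "The Partition Rank of a Tensor and k-Right Corners in F<sub>q</sub><sup>n</sup>," *Journal of Combinatorial Theory, Series A* 174, 2020.

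[14] Y. Sakakibara, "Learning Context-Free Grammars from Structural Data in Polynomial Time," *Theoretical Computer Science* 76: 223-242, 1990.

[15] Y. Takada, "Grammatical Inference for Even Linear Languages Based on Control Sets," *Information Processing Letters* 28: 193-199, 1988.

[16] L. G. Valiant, "A Theory of the Learnable," *Communications of the ACM* 27: 1134-1142, 1984.

[17] T. Yokomori, "Learning Two-Tape Automata from Queries and Counterexamples," *Mathematical Systems Theory* 29: 259-270, 1996.
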